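\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\flow}{f_{\rm low}}

\title{The optimal complexity of smooth constrained optimization with noisy gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of noisy objective gradients needed to find an $\eps$-critical point of a smooth problem with equality and inequality constraints is studied. An objective-function-free algorithm is described that needs $\calO(\eps^{-3-1/p})$ gradients when the $p$-th derivative of the objective is Lipschitz continuous. The bound holds in any dimension, without a full-rank Jacobian, and with independent noise at every evaluation, a setting where the known bounds are of order $\eps^{-4}$. It is then shown that every algorithm needs $\Omega(\eps^{-3})$ gradients, even if the data are infinitely smooth, the Jacobian has uniformly full rank and the constraints leave only two degrees of freedom. This remains true for relative Gaussian noise, which is harmless without constraints. With one degree of freedom, $\eps^{-2}$ gradients suffice up to logarithms. The optimal exponent for smooth problems is therefore two for one degree of freedom and three for any larger number.
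\end{abstract}

\noindent{\small{\bf Keywords:} objective-function-free optimization, constrained problems, noisy gradients, complexity, lower bounds.}

\section{Introduction}

Objective-function-free (OFFO) methods use derivatives of the objective but never its value, and their main attraction is their behaviour under noise. This paper asks how insensitive to noise any method can be on the problem
\begin{equation}\label{problem}
\min_{x\in\calF}f(x)\quad\mbox{where}\quad\calF=\{x\in\calB\mid c(x)=0\}.
\end{equation}
Here $\calB\subseteq\R^n$ is a closed box with possibly infinite bounds, $c:\R^n\to\R^m$, and $f$ may be nonconvex. Inequalities are covered by slack variables. We call $d=n-m$ the number of \emph{degrees of freedom}. The constraints and their Jacobian $J(x)$ are known exactly, but the gradient $g(x)=\nabla f(x)$ is only available through unbiased estimates $G(x)$.

Our starting point is the ADIC algorithm of Bellavia, Gratton, Morini and Toint \cite{BGMT}, which alternates normal and tangential steps. Its authors give an $\calO(\eps^{-2})$ bound for exact gradients. They also observe, on problems with at most 200 variables, that its reliability degrades little under relative Gaussian noise of up to 50\%. We read this noise componentwise, that is
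\begin{equation}\label{relative}
G_i(x)=(1+\delta\nu_i)\,g_i(x)\qquad(i=1,\ldots,n),
\end{equation}
with independent standard normal $\nu_i$. Without constraints, such noise vanishes at critical points and the $\calO(\eps^{-2})$ bound survives \cite{VBS}. With constraints it does not vanish, because $g$ does not. One may still hope that it is harmless for problems that are very smooth, or that have few degrees of freedom.

Existing theory does not decide this. For stochastic objectives and exact constraints, the known bounds are of order $\eps^{-4}$, up to logarithms \cite{COR,LMX,OT,SW}; see also \cite{GT} for an OFFO method in this setting. They improve to $\eps^{-3}$ if the same smooth random sample can be evaluated at several points \cite{LMX,SW}, which fresh noise does not allow. The corresponding lower bounds \cite{ACDFSW} are unconstrained, and their number of degrees of freedom grows as a power of $1/\eps$. For exact oracles it is known that a small dimension can help \cite{BM,HZ,OP}, but these results concern $\R^d$ or a cube.

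We prove the following bounds on the number of noisy gradients, for a fixed noise level and an objective with Lipschitz $p$-th derivative.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Degrees of freedom & Lower bound & Upper bound\\
\hline
$d=1$, or $d=2$ with affine $c$ & $\Omega(\eps^{-2})$ & $\widetilde\calO(\eps^{-2})$\\
$d=2$ & $\Omega(\eps^{-3})$ & $\widetilde\calO(\eps^{-3})$\\
any $d\ge2$ & $\Omega(\eps^{-3})$ & $\calO(\eps^{-3-1/p})$\\
\hline
\end{tabular}
\end{center}
The constants do not depend on $n$ or $d$. For infinitely smooth problems, two degrees of freedom are thus as hard, in exponent, as any larger number. The lower bound is our main result. It also holds for the noise \eqref{relative}, so that no variant of ADIC can keep its noiseless rate.

Several ingredients come from earlier work. The switch between normal and tangential steps follows \cite{BGMT}. Gradients are tracked along a path in \cite{ACDFSS} using a stochastic Hessian oracle; we replace this oracle by high-order differences, whose use against noise goes back to Fabian \cite{Fabian}. For $p=2$ we recover the rate $\eps^{-7/2}$ known without constraints \cite{FLZ,CM}. Hamilton and Moitra \cite{HM} hide a minimizer in the exponentially large area of a hyperbolic disc to rule out acceleration in geodesically convex optimization (see also \cite{CB}). We show that this geometry arises from well-conditioned quadratic constraints. Since gradients at infeasible points can reveal objective values, we also need a new bound for noisy search.

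Section~\ref{s:algo} describes the algorithm and Section~\ref{s:upper} analyzes it. Section~\ref{s:lower} proves the lower bound. Section~\ref{s:small} treats $d\le2$ and identifies the optimal exponents. Conclusions are drawn in Section~\ref{s:concl}.

\medskip\noindent
{\bf Notations:} $\|\cdot\|$ is the Euclidean norm or the induced norm of a matrix or tensor, and $\widetilde\calO$ hides powers of $\log(1/\eps)$. We identify $\mathbb{C}$ with $\R^2$, and $u^Tv$ is always the real inner product.

\section{The GTIC algorithm}\label{s:algo}

For $x\in\calB$ and $v\in\R^n$, let $P(x,v)$ be the projection of $-v$ onto the convex set $\{s\mid J(x)s=0,\ x+s\in\calB\}$. It is nonexpansive in $v$ and vanishes at $v=0$. For every $s$ in this set, $P=P(x,v)$ satisfies $(v+P)^T(s-P)\ge0$, and hence
\begin{equation}\label{proj}
v^TP\le-\|P\|^2\quad\mbox{and}\quad-v^Ts\le\|P\|\,(\|s\|+\|v\|).
\end{equation}
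We use the criticality measures of \cite{BGMT}, the second in its Euclidean version:
\[
\pi_T(x)=\|P(x,g(x))\|,\qquad
\chi_N(x)=\max\{-c(x)^TJ(x)u\mid x+u\in\calB,\ \|u\|\le1\}.
\]
Let $u_N(x)$ attain this maximum. A point $x\in\calB$ is \emph{$\eps$-critical} if $\pi_T(x)+\|c(x)\|\le\eps$.

The GTIC (Gradient Tracking with Inequality Constraints) algorithm maintains an estimate $v_k$ of $g(x_k)$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 2.1: GTIC}
\begin{description}
\item[Step 0: Initialization.] A point $x_0\in\calB$, constants $\theta,\ell,h>0$ and positive integers $p,E,N_0,N_1$ are given. Set $k=0$.
\item[Step 1: Restart.] If $E$ divides $k$, let $v_k$ be the mean of $N_0$ noisy gradients at $x_k$.
\item[Step 2: Normal or tangential step.] If $\|c(x_k)\|>\theta\ell$, set $s_k=\ell\,u_N(x_k)$. Otherwise set $P_k=P(x_k,v_k)$ and $s_k=\ell P_k/\max[\ell,\|P_k\|]$. Set $x_{k+1}=x_k+s_k$.
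\item[Step 3: Tracking.] Skip this step if $E$ divides $k+1$. If $s_k=0$, set $v_{k+1}=v_k$. Otherwise let $Y_i$ be the mean of $N_1$ noisy gradients at $x_k+ih\,s_k/\|s_k\|$ for $i=0,\ldots,p-1$, and set
\begin{equation}\label{track}
v_{k+1}=v_k+\sum_{j=1}^{p-1}\binom{\|s_k\|/h}{j}\sum_{i=0}^j(-1)^{j-i}\binom{j}{i}Y_i.
\end{equation}
\item[Step 4: Loop.] Replace $k$ by $k+1$ and return to Step~1.
\end{description}}}
\end{center}

The double sum in \eqref{track} is the increment, between $x_k$ and $x_{k+1}$, of the polynomial interpolating the $Y_i$ along the direction of the step. We will take $\ell$ of order $\eps$ and $h$ of order $\eps^{1/p}$. For $p\ge2$ the nodes are then far apart compared with the step, and the noise enters \eqref{track} with the small factor $\ell/h$.

\section{Worst-case complexity analysis}\label{s:upper}

Let $\kappa_c>0$ satisfy $\kappa_c\ge\|c(x_0)\|$, and let $\calS=\{x\in\calB\mid\|c(x)\|\le\kappa_c\}$. Our assumptions are the following.
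\begin{description}
\item[AS.1:] $J$ is Lipschitz continuous on $\R^n$ with constant $L_J\ge1$, and $\|J(x)\|\le\kappa_J$ on $\calS$, where $\kappa_J\ge1$.
\item[AS.2:] $\chi_N(x)\ge\xi\|c(x)\|$ on $\calS$, where $\xi\in(0,1]$.
\item[AS.3:] $f$ is differentiable on an open convex set $\calX$ containing all points within distance one of $\calS$. On $\calX$, $f\ge\flow\ge f(x_0)-\kappa_f$, $\|g\|\le\kappa_g$ with $\kappa_g\ge1$, and $g$ is Lipschitz continuous with constant $L_1$.
\item[AS.4:] The $p$-th derivative of $f$ is Lipschitz continuous on $\calX$ with constant $L_p>0$.
\item[AS.5:] An evaluation at $x\in\calX$ returns $G(x)$ such that, conditionally on the past, $\E[G(x)]=g(x)$ and $\E\|G(x)-g(x)\|^2\le\sigma^2$.
\item[AS.6:] $J(x)$ has full row rank on $\calS$, with smallest singular value at least $\sigma_0>0$.
\end{description}
AS.2 is the counterpart of assumption AS.8 in \cite{BGMT}. We work on a level set because $c$ cannot both be bounded and satisfy AS.6 on a whole orthant, as is seen by following the gradient flow of one component from a point far from the boundary. For $p=1$, AS.4 is contained in AS.3. The noise \eqref{relative} satisfies AS.5 with $\sigma=\delta\kappa_g$. AS.6 is not used in this section.

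We use the Lyapunov function $\psi=f+\rho\|c\|$ and the constants
\[
\rho=\frac{4\kappa_g}{\xi},\qquad\theta=\frac{2\kappa_J^2}{\xi},\qquad
L_\psi=1+\frac{L_1+\rho L_J}{2},\qquad\Delta=\kappa_f+\rho\kappa_c.
\]
Given $\eps\in(0,1]$, we set $\eps_0=\eps/40$ and
\begin{equation}\label{params}
\begin{gathered}
\ell=\min\Big[\frac{\eps_0}{L_\psi},\frac{\eps_0}{\theta},\frac{\kappa_c}{2\theta}\Big],\qquad
h=\min\Big[\frac1p,\Big(\frac{\eps_0}{L_p}\Big)^{1/p}\Big],\qquad
E=\Big\lceil\frac h\ell\Big\rceil,\\
K=\Big\lceil\frac{\Delta}{\eps_0\ell}\Big\rceil,\qquad
N_0=1+\Big\lfloor\frac{2\sigma^2}{\eps_0^2}\Big\rfloor,\qquad
N_1=1+\Big\lfloor\frac{2\cdot4^p\ell\sigma^2}{h\eps_0^2}\Big\rfloor.
\end{gathered}
\end{equation}
Note that $\ell\le\xi/(2L_J)$. We write $e_k=v_k-g(x_k)$.

\subsection{Descent at normal and tangential steps}

\begin{lemma}\label{l:normal}
Suppose that AS.1 and AS.2 hold and that $x\in\calS$. If $0<t\le\min[\xi/(2L_J),\|c(x)\|/\theta]$, then $x+tu_N(x)\in\calB$ and
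\[
\|c(x+tu_N(x))\|\le\|c(x)\|-\tfrac12\xi t.
\]
Moreover, $x$ is within distance $2\|c(x)\|/\xi$ of $\calF$.
\end{lemma}
\begin{proof}
The point is in $\calB$ because $t\le1$. Omitting the argument $x$, we have $\|c+tJu_N\|^2\le\|c\|^2-2t\xi\|c\|+t^2\kappa_J^2$. Hence
\[
\|c+tJu_N\|\le\|c\|-t\xi+\frac{t^2\kappa_J^2}{2\|c\|}\le\|c\|-\tfrac34\xi t,
\]
and the linearization error is at most $L_Jt^2/2\le\xi t/4$. Now repeat this step, always with the largest admissible $t$. The values of $t$ sum to at most $2\|c(x)\|/\xi$. The points therefore converge and $t$ tends to zero, which forces the limit to be feasible.
\end{proof}

\begin{lemma}\label{l:descent}
Suppose that AS.1--AS.3 hold. Then all iterates lie in $\calS$, $\|c(x_k)\|\le2\eps_0$ for $k\ge K$, and
\begin{equation}\label{descent}
\psi(x_{k+1})-\psi(x_k)\le\ell\big(-\pi_T(x_k)+2\|e_k\|+\eps_0\big)\qquad(k\ge0).
\end{equation}
\end{lemma}
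\begin{proof}
Let $x_k\in\calS$. A normal step reduces $\|c\|$ by at least $\xi\ell/2$. It thus changes $\psi$ by at most $\kappa_g\ell-\rho\xi\ell/2=-\kappa_g\ell\le-\ell\pi_T(x_k)$.

A tangential step stays in $\calB$ and satisfies $J(x_k)s_k=0$ and $\|s_k\|\le\ell$. It increases $\|c\|$ by at most $L_J\ell^2/2$, so that $\|c(x_{k+1})\|\le2\theta\ell\le\kappa_c$. By \eqref{proj},
\[
v_k^Ts_k\le-\|P_k\|\min[\ell,\|P_k\|]\le-\ell\|P_k\|+\ell^2.
\]
The change in $\psi$ is then at most $-\ell\|P_k\|+\ell\|e_k\|+L_\psi\ell^2$, and \eqref{descent} follows from $\|P_k\|\ge\pi_T(x_k)-\|e_k\|$.

Finally, $K>2\kappa_c/(\xi\ell)$, so one of the first $K$ steps is tangential. From then on, $\|c(x_k)\|\le2\theta\ell\le2\eps_0$.
\end{proof}

\subsection{Accuracy of the tracked gradient}

\begin{lemma}\label{l:track}
Suppose that AS.1--AS.5 hold. Then $\E\|e_k\|\le2\eps_0$ for all $k$.
\end{lemma}
\begin{proof}
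Step~3 is only executed if $E\ge2$, in which case $t=\|s_k\|/h\le\ell/h<1$. Its nodes lie in $\calX$ because $ph\le1$.

Suppose first that each $Y_i$ in \eqref{track} is replaced by its expectation. The restriction of $g$ to the line of the step has an $L_p$-Lipschitz derivative of order $p-1$, so its divided differences of order $p$ have norm at most $L_p/p!$. Since $x_k$ is a node, the double sum differs from $g(x_{k+1})-g(x_k)$ by at most
\[
\frac{L_p}{p!}\,h^p\,t\prod_{i=1}^{p-1}(i-t)\le L_p\,\ell\,h^{p-1}.
\]
Next, $|\binom tj|\le t$ for $j\ge1$, so the absolute values of the coefficients of the $Y_i$ sum to at most $2^pt$. Given the history up to Step~2, the noise in \eqref{track} thus has mean zero and second moment at most $4^p(\ell/h)^2\sigma^2/N_1$.

There are at most $E-1\le h/\ell$ updates after a restart. Hence $e_k$ is the sum of a term of norm at most $L_ph^p\le\eps_0$ and of martingale differences whose second moments add up to at most
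\[
\frac{\sigma^2}{N_0}+\frac{4^p\ell\sigma^2}{hN_1}\le\eps_0^2.\qedhere
\]
\end{proof}

\subsection{Combined complexity}

\begin{theorem}\label{t:upper}
Suppose that AS.1--AS.5 hold and that $2K$ iterations of GTIC are performed with the parameters \eqref{params}. Then
\[
\frac1K\sum_{k=K}^{2K-1}\E\big[\pi_T(x_k)+\|c(x_k)\|\big]\le\frac\eps3,
\]
and an iterate drawn uniformly from this range is $\eps$-critical with probability at least $2/3$. The algorithm uses $\calO(\eps^{-2})$ evaluations of $c$ and $J$, and
\[
\calO\big(\eps^{-2}+\sigma^2\eps^{-3-1/p}\big)
\]
noisy gradients. The hidden constants depend only on $p$, $\kappa_c$ and the constants in AS.1--AS.4.
\end{theorem}
\begin{proof}
Sum \eqref{descent} over $k<2K$, and use Lemma~\ref{l:track} and $\psi(x_0)-\flow\le\Delta\le K\ell\eps_0$. This gives $\sum_{k<2K}\E[\pi_T(x_k)]\le11K\eps_0$. The average is thus at most $13\eps_0\le\eps/3$, and Markov's inequality applies. The number of noisy gradients is at most
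\[
\Big(\frac{2K}{E}+1\Big)N_0+2KpN_1\le(2p+3)K+\frac{\sigma^2}{\eps_0^2}\Big(2+5p\,4^p\,\frac{K\ell}{h}\Big),
\]
where $K=\calO(\eps^{-2})$, $K\ell=\calO(\eps^{-1})$ and $1/h=\calO(\eps^{-1/p})$.
\end{proof}

\section{A lower bound with two degrees of freedom}\label{s:lower}

In this section, $\kappa$ denotes constants that may change from line to line and do not depend on $\eps$, $n$ or the noise level. We set
\[
\gamma=\kappa_\gamma\eps\quad\mbox{and}\quad T=2\lfloor1/(8\gamma)\rfloor.
\]
The constant $\kappa_\gamma$ is chosen in Lemma~\ref{l:critical}, and the constants $\kappa$ do not depend on it. We always assume $\eps$ small enough, given $\kappa_\gamma$.

\subsection{The constraints}

The variables are $z=(z_0,\ldots,z_T)\in\mathbb{C}^{T+1}$, the starting point is $0$, and the constraints are
\begin{equation}\label{squares}
z_{j+1}-z_j^2=0\quad(0\le j<T),\qquad|{\rm Re}\,z_T|\le\tfrac13,\quad|{\rm Im}\,z_T|\le\tfrac13.
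\end{equation}
Thus $n=2T+2$ and $d=2$. These constraints are well conditioned, uniformly in $T$.

\begin{lemma}\label{l:regular}
The constraints \eqref{squares} satisfy AS.1, AS.2 and AS.6 with $\kappa_c=1/25$, $L_J=2$, $\kappa_J=4$, $\xi=1/84$ and $\sigma_0=1/7$.
\end{lemma}
\begin{proof}
We have $[J(z)s]_j=s_{j+1}-2z_js_j$, which gives $L_J$. For $z\in\calS$, the numbers $|z_{j+1}|$ and $|z_j|^2$ differ by at most $1/25$. Backward induction gives $|z_j|\le1.1$, and hence $\kappa_J$.

To solve $J(z)s=b$, set $s_i=0$ for an index $i$ and recur forwards and backwards from $i$. If $|z_T|<1/4$, let $i$ be the first index with $|z_i|<3/5$. Then $|z_j|\ge3/5$ for $j<i$ and $|z_j|\le2/5$ for $j>i$. If $|z_T|\ge1/4$, let $i=T$. Then $|z_{T-1}|\ge0.45$ and $|z_j|\ge3/5$ for $j\le T-2$. In both cases, each new component of $s$ is at most, in modulus, $5/6$ times the preceding one plus $7/6$ times the corresponding $|b_j|$. Therefore $\|s\|\le\frac56\|s\|+\frac76\|b\|$, that is $\|s\|\le7\|b\|$. This proves AS.6.

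If $c(z)\ne0$, take $b=-c(z)/(84\|c(z)\|)$. Then $\|s\|\le1/12$, and either $|z_T|<1/4$ or $s_T=0$. Thus $z+s\in\calB$, which proves AS.2.
\end{proof}

The feasible set is contained in $Z(\calD)$, where
\[
Z(\zeta)=(\zeta,\zeta^2,\zeta^4,\ldots,\zeta^{2^T}),\qquad\calD=\{\zeta\in\mathbb{C}\mid|\zeta|^{2^T}\le\tfrac12\}.
\]
Write $\vartheta=\vartheta(\zeta)=1-|\zeta|$. Bernoulli's inequality gives $\vartheta\ge2^{-T-1}$ on $\calD$. The next lemma shows that length on this surface is comparable to hyperbolic length, and that the surface never comes back close to itself.

\begin{lemma}\label{l:geometry}
For $\zeta,\zeta'\in\calD$,
\begin{equation}\label{metric}
\frac1{8\vartheta}\le\|Z'(\zeta)\|\le\frac2\vartheta,\qquad\|Z''(\zeta)\|\le\frac8{\vartheta^2},
\end{equation}
and, if $\|Z(\zeta)-Z(\zeta')\|\le1/22$,
\begin{equation}\label{sheets}
|\zeta-\zeta'|\le11\,\vartheta\,\|Z(\zeta)-Z(\zeta')\|\le\vartheta/2.
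\end{equation}
\end{lemma}
\begin{proof}
Let $r=|\zeta|$. For $j\ge1$ we have $2^jr^{2^j-1}\le2\sum_{2^{j-1}\le k<2^j}r^k$. Summing over $j$ gives $\|Z'\|\le2/\vartheta$ on the whole open unit disc. Cauchy's estimate on the circle of radius $\vartheta/2$ then bounds $Z''$.

Let $j\le T$ be the first index with $r^{2^j}\le1/2$. If $j=0$, then $\vartheta\ge1/2$ and the remaining claims follow from the first component of $Z$. Otherwise $r^{2^j}>1/4$ and $2^j\vartheta\ge1/2$, so that
\begin{equation}\label{bigterm}
2^jr^{2^j-1}\ge1/(8\vartheta).
\end{equation}
This completes \eqref{metric}.

Let $\tau_i=|\zeta^{2^i}-\zeta'^{2^i}|\le1/22$. For $i<j$ we have $2r^{2^i}>1$, and so
\[
\tau_{i+1}\ge\tau_i(2r^{2^i}-\tau_i)\ge2r^{2^i}\tau_i(1-\tau_i).
\]
For $i\le j-2$ we have $2r^{2^i}>\sqrt2$, and the first inequality gives $\tau_{i+1}\ge\frac43\tau_i$. Thus $\sum_{i<j}\tau_i\le4/22<1/4$. The second inequality then gives $\tau_j\ge\frac34\,2^jr^{2^j-1}\tau_0$, and \eqref{sheets} follows from \eqref{bigterm}.
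\end{proof}

\subsection{The objective functions}

Let $\varrho=1-2^{-T/2}$. For a hidden point $w$ of the unit circle, define on $\calD$
\[
b_w(\zeta)=\log\frac{|w-\varrho\zeta|^2}{1-|\zeta|^2},\qquad
\phi_w(\zeta)=\frac{|\zeta-\varrho w|}{|1-\varrho w\bar\zeta|}\le1.
\]
Then $|b_w|\le T+3$ and $\|\nabla^2b_w\|\le\kappa/\vartheta^2$, because $|w-\varrho\zeta|\ge\max[\vartheta,2^{-T/2}]$. As a complex number, the gradient is
\begin{equation}\label{gradb}
\nabla b_w(\zeta)=\frac{2\zeta}{1-|\zeta|^2}-\frac{2\varrho w}{1-\varrho w\bar\zeta}
=\frac{2(\zeta-\varrho w)}{(1-|\zeta|^2)(1-\varrho w\bar\zeta)}.
\end{equation}
We also view $b_w$ as a function on the surface $Z(\calD)$. Its gradient along the surface is the tangent vector $\Gamma_w=Z'\,\nabla b_w/\|Z'\|^2$. From \eqref{metric} and \eqref{gradb},
\begin{equation}\label{Gamma}
\tfrac12\phi_w\le\|\Gamma_w\|\le16,
\end{equation}
and the derivative of $\Gamma_w$ with respect to $\zeta$ has norm at most $\kappa/\vartheta$.

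Let $y,v\in Z(\calD)$ with $\|y-v\|\le1/22$. We integrate along the segment joining their parameters, on which $\vartheta$ varies by a bounded factor because of \eqref{sheets}. This gives
\begin{equation}\label{whitney}
\|\Gamma_w(y)-\Gamma_w(v)\|\le\kappa\|y-v\|,\qquad
|b_w(y)-b_w(v)-\Gamma_w(v)^T(y-v)|\le\kappa\|y-v\|^2.
\end{equation}

We now patch these first-order models together, as in Whitney's extension theorem. Let $\eta\le1/176$ and let $V$ be a maximal $\eta$-separated subset of $Z(\calD)$. A closed ball of radius $4\eta$ in $\R^n$ contains at most $\kappa_V$ points of $V$, where $\kappa_V$ is an absolute constant. Indeed, if $Z(\zeta)$ is one of them, Lemma~\ref{l:geometry} shows that all their parameters are within $88\eta\vartheta(\zeta)$ of $\zeta$ and at least $\eta\vartheta(\zeta)/4$ apart.

Let $\beta_v$ be translates to $v\in V$ of a smooth radial function with values in $[0,1]$, equal to one up to radius $2\eta$ and to zero beyond $3\eta$. Let $\Theta\ge1/2$ be smooth with $\Theta(t)=t$ for $t\ge1$. Define
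\[
\Phi_v=\frac{\beta_v}{\Theta(\sum_{v'\in V}\beta_{v'})},\qquad
f_w(z)=\gamma\sum_{v\in V}\Phi_v(z)\big[b_w(v)+\Gamma_w(v)^T(z-v)\big].
\]
The $j$-th derivative of $\Phi_v$ is bounded by $\eta^{-j}$ times a constant depending only on $j$. Moreover $\sum_v\Phi_v=1$ near $Z(\calD)$. For $y\in Z(\calD)$, we therefore have
\[
\frac{\nabla f_w(y)}\gamma-\Gamma_w(y)=\sum_v\Phi_v(y)\big[\Gamma_w(v)-\Gamma_w(y)\big]
+\sum_v\nabla\Phi_v(y)\big[b_w(v)+\Gamma_w(v)^T(y-v)-b_w(y)\big].
\]
By \eqref{whitney}, this has norm at most $\kappa\eta$ with $\kappa$ independent of $\eta$. We fix $\eta$ as an absolute constant so small that
\begin{equation}\label{close}
\|\nabla f_w(y)-\gamma\Gamma_w(y)\|\le\gamma/8\qquad(y\in Z(\calD)).
\end{equation}
Since $\gamma T\le1/4$, the function $f_w$ and its derivatives are bounded on $\R^n$ by constants depending only on their order. Thus AS.3 holds with $\calX=\R^n$, and AS.4 holds for every $p$.

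\begin{lemma}\label{l:critical}
Let $\kappa_\gamma$ be large enough and let $x$ be $\eps$-critical for $f_w$ under the constraints \eqref{squares}. If $y=Z(\zeta)$ is a feasible point nearest to $x$, then $|\zeta-w|\le3\cdot2^{-T/2}$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:normal} gives $\|x-y\|\le\kappa\eps$. Suppose that $\phi_w(\zeta)\ge1/2$ and let $u=-\Gamma_w(y)/\|\Gamma_w(y)\|$. Then $J(y)u=0$, and $\nabla f_w(y)^Tu\le-\gamma/8$ by \eqref{Gamma} and \eqref{close}.

We claim that $\calB$ contains a ball of constant radius around $y+u/24$. This is clear if $|y_T|<1/4$. Otherwise $1/2\le2^T\vartheta\le2$. The first term in \eqref{gradb} is then of order $2^T$, while the second is at most $2\cdot2^{T/2}$. As $\eps\to0$, we thus have, uniformly,
\[
u_T=-\mu y_T+o(1)\quad\mbox{with}\quad\mu=\frac{2^T}{|\zeta|\,\|Z'(\zeta)\|}.
\]
Here $\mu\ge1/4$ by \eqref{metric}, and $\mu\le4$ because $\mu|y_T|\le1$. The last component of $y+u/24$ is $(1-\mu/24)y_T+o(1)$, which proves the claim.

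Let $s$ be the projection of $u/24$ onto the nullspace of $J(x)$. By AS.1 and AS.6, $\|s-u/24\|\le\kappa\eps$. Hence $x+s\in\calB$ and $\nabla f_w(x)^Ts\le-\gamma/192+\kappa\eps$. But \eqref{proj} gives $-\nabla f_w(x)^Ts\le\kappa\eps$. This is a contradiction for $\kappa_\gamma$ large enough.

Therefore $\phi_w(\zeta)<1/2$. Since $|1-\varrho w\bar\zeta|\le1-\varrho^2+|\zeta-\varrho w|$, it follows that $|\zeta-\varrho w|\le2(1-\varrho)$.
\end{proof}

\subsection{A noisy search problem}

For $q,q'$ in the closed unit disc, let $U(q,q')=\log(2/|q-q'|)\in[0,\infty]$. The triangle inequality gives
\begin{equation}\label{ultra}
U(q,q'')\ge\min[U(q,q'),U(q',q'')]-\log2.
\end{equation}
For $v=Z(\zeta)\in V$, put $q_v=\varrho\zeta$. Then $b_w(v)+2U(q_v,w)$ does not depend on $w$, and
\[
U(q_v,w)\le M,\quad\mbox{where}\quad M=(T/2+1)\log2.
\]
Expanding $\Gamma_w(v)$ in a fixed orthonormal basis of the tangent plane at $v$, we may write
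\begin{equation}\label{expansion}
f_w=f^0+\sum_\alpha\big(1+\gamma a_\alpha(w)\big)\Phi_\alpha,
\end{equation}
where $f^0$ and the $\Phi_\alpha$ do not depend on $w$ and have bounded derivatives of each order. There are three indices $\alpha$ for each $v$, and the corresponding $\Phi_\alpha$ are supported within distance $3\eta$ of $v$. The first carries the \emph{value coefficient} $a_\alpha(w)=-2U(q_v,w)$. The other two carry \emph{slope coefficients}, which lie in $[-16,16]$.

A \emph{probe} of $\alpha$ returns $(1+\gamma a_\alpha(w))(1+\delta\nu)$, where $\delta\in(0,1]$ and $\nu$ is a fresh standard normal variable. Let $\varpi_a$ be the density of the reply when the coefficient is $a$. For $|a|\le2M+16$ we have $|\gamma a|\le1/2$. In this range, the Kullback--Leibler divergence satisfies
\begin{equation}\label{KL}
{\rm KL}(\varpi_a\,\|\,\varpi_{a'})=\frac{(t-1)^2}{2\delta^2}+\frac{t^2-1-2\log t}2\le\iota\,(a-a')^2,
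\end{equation}
where $t=(1+\gamma a)/(1+\gamma a')$ and $\iota=\kappa\gamma^2/\delta^2$.

Locating $w$ requires an amount of information of order $M$, and a slope probe yields $\calO(\iota)$. A value probe may yield up to $M^2$ times more. The next lemma shows that this does not help. The idea is to predict each value from a few earlier probes that came unusually close to $w$, chosen at random so that they are cheap to describe.

\begin{lemma}\label{l:search}
Let $w$ be uniform on the unit circle and $M\ge40$. A randomized algorithm that makes $N\le M/(20000\,\iota)$ adaptive probes returns $\zeta$ with $|\zeta-w|\le3\cdot2^{-T/2}$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Since $3\cdot2^{-T/2}=6e^{-M}$, a fixed output succeeds for a fraction at most $6e^{-M}$ of the $w$. We may thus assume that $N\ge1$ and, after conditioning on its seed, that the algorithm is deterministic. Let $q_t$, $a_t$ and $Y_t$ be the point, the coefficient and the reply of the $t$-th probe. Let $\lambda=M/(512N)$.

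\emph{A prediction of the coefficients.} Set $r_0=0$. Once the $t$-th probe is chosen, and before $Y_t$ is drawn, define
\[
k_t=\max\big[0,\lfloor U(q_t,w)\rfloor-r_{t-1}\big],\qquad
j_t=\begin{cases}k_t&\mbox{with probability }\min[1,\lambda k_t],\\0&\mbox{otherwise,}\end{cases}
\]
and $r_t=r_{t-1}+j_t$. The algorithm does not see these variables. Note that $r_N=\sum_tj_t\le M$. If $r_t>0$, let $\bar q_t=q_i$ for the last $i\le t$ with $j_i>0$, so that $U(\bar q_t,w)\ge r_t$. Put
\[
\hat a_t=-2\min[r_t,U(q_t,\bar q_t)]
\]
for a value probe with $r_t>0$, and $\hat a_t=0$ otherwise.

By \eqref{ultra}, $\min[r_t,U(q_t,\bar q_t)]$ and $\min[r_t,U(q_t,w)]$ differ by at most $\log2$. Also $U(q_t,w)\le r_t+(k_t-j_t)+1$. For both kinds of probe, it follows that
\[
(a_t-\hat a_t)^2\le256+8(k_t-j_t)^2.
\]
Given $k_t$, we have $\E[(k_t-j_t)^2]=k_t^2\max[0,1-\lambda k_t]\le\E[j_t]/\lambda$. Hence
\[
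\sum_t\E[(a_t-\hat a_t)^2]\le256N+8M/\lambda=4352N.
\]
Let $\Lambda=\sum_t\log\big(\varpi_{a_t}(Y_t)/\varpi_{\hat a_t}(Y_t)\big)$. Then $\E[\Lambda]\le4352\,\iota N$ by \eqref{KL}. Moreover $\E[e^{-\Lambda}]=1$, so the negative part of $\Lambda$ has mean at most one. Thus
\begin{equation}\label{large}
\mathbb{P}[\Lambda>M/2]\le2(4352\,\iota N+1)/M\le0.49.
\end{equation}

\emph{A change of measure.} Let $\omega(0)=1$ and $\omega(j)=\lambda j$ for $j\ge1$. On the event $\Lambda\le M/2$, the joint density of $(j_t)$ and $(Y_t)$, given $w$, is at most
\[
e^{M/2}\prod_t\omega(j_t)\prod_t\varpi_{\hat a_t}(Y_t).
\]
For a fixed sequence $(j_t)$, the prediction $\hat a_t$ is a function of $Y_1,\ldots,Y_{t-1}$ alone. The last product is then a probability density in $(Y_t)$ that does not involve $w$. We integrate over the successful $w$, then over $(Y_t)$, and finally sum over the sequences with $\sum_tj_t\le M$. Since $\sum_{j\ge1}je^{-j/8}\le64$,
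\[
\sum_{(j_t)}\prod_t\omega(j_t)\le e^{M/8}\Big(1+\lambda\sum_{j\ge1}je^{-j/8}\Big)^N\le e^{M/8+64\lambda N}=e^{M/4}.
\]
The probability of success with $\Lambda\le M/2$ is therefore at most $6e^{-M/4}<0.01$. Adding \eqref{large} concludes the proof.
\end{proof}

\subsection{The lower complexity bound}

\begin{theorem}\label{t:lower}
There are fixed values of $\kappa_c$ and of the constants in AS.1--AS.4 (for all $p$) and AS.6 such that the following holds for all $d\ge2$ and all small enough $\eps$. Consider a randomized algorithm that knows $c$ and $\calB$, may evaluate noisy gradients anywhere in $\calX$, and returns an $\eps$-critical point with probability at least $2/3$ on every such problem with $n-m=d$.
\begin{enumerate}
\item[(i)] Under AS.5 with $\sigma\in(0,1]$, it needs $\Omega(\sigma^2\eps^{-3})$ evaluations in the worst case. This holds with quadratic constraints, $n=d+\calO(1/\eps)$ and $\calX=\R^n$. It remains true if $G$ is the gradient of a smooth random function, if an evaluation also returns the value and all derivatives of that function, and if the same sample may be evaluated at several points.
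\item[(ii)] Under the relative noise \eqref{relative} with $\delta\in(0,1]$, it needs $\Omega(\delta^2\eps^{-3})$ evaluations in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $d=2$, since one may add free variables on which nothing depends. In each case, we show that one evaluation can be simulated by a bounded number of probes. Lemmas~\ref{l:critical} and~\ref{l:search} then show that $\Omega(M/\iota)=\Omega(\delta^2\eps^{-3})$ evaluations are needed.

(i) Use \eqref{squares}, $f_w$ and the random function
\[
f^0+\sum_\alpha(1+\gamma a_\alpha(w))(1+\delta\nu_\alpha)\Phi_\alpha
\]
with independent standard normal $\nu_\alpha$. Its mean is $f_w$ by \eqref{expansion}. Near any point, at most $3\kappa_V$ terms of the sum are nonzero. Its gradient therefore has variance at most $\kappa\delta^2$, and AS.5 holds if $\delta$ is a small constant multiple of $\sigma$. All its derivatives at a point are determined by at most $3\kappa_V$ probes. If a sample is reused, the replies already obtained for it are reused too.

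(ii) For each index $\alpha$, attached to $v\in V$, let $\widetilde\beta_\alpha$ be a smooth radial bump equal to one within distance $3\eta$ of $v$ and to zero beyond $4\eta$. Add to \eqref{squares} the free variables $y'_\alpha,y''_\alpha$ and the constraints
\[
y'_\alpha=\Phi_\alpha(z),\qquad y''_\alpha=\widetilde\beta_\alpha(z),
\]
which we write as $(y',y'')=\Psi(z)$. We still have $d=2$. By bounded overlap, $\Psi$ and its first two derivatives are bounded. A linearized system is solved by first solving for the $z$-part as in Lemma~\ref{l:regular} and then substituting. Thus AS.1, AS.2 and AS.6 hold with new absolute constants.

Let $\varphi$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Take the objective
\[
f^0(z)+\sum_\alpha(1+\gamma a_\alpha(w))\,y'_\alpha\,\varphi(y''_\alpha)
\quad\mbox{on}\quad\calX=\{(z,y',y'')\mid\|(y',y'')\|<R_0\},
\]
where $R_0=2+\sup\|\Psi\|$. At a point of $\calX$, at most $4R_0^2$ indices have $y''_\alpha>1/2$, and all other terms of the sum vanish with their derivatives. Hence AS.3 and AS.4 hold. The objective equals $f_w(z)$ on the graph of $\Psi$. The proof of Lemma~\ref{l:critical} therefore applies, with $y$ and $u$ replaced by $(y,\Psi(y))$ and $(u,\Psi'(y)u)$ and a larger $\kappa_\gamma$.

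The partial derivatives with respect to $z$ do not depend on $w$. At most $8R_0^2$ others are nonzero, and each is a known multiple of some $1+\gamma a_\alpha(w)$. One probe for each of them reproduces \eqref{relative} exactly.
\end{proof}

The problem in part (ii) has a number of variables exponential in $1/\eps$. Part (i) shows that the rate $\eps^{-3}$ of variance-reduced methods \cite{LMX,SW} cannot be improved even when $d=2$.

\section{Problems with at most two degrees of freedom}\label{s:small}

We now show that Theorem~\ref{t:lower} is sharp for $d=2$ even when $p=1$, and that it needs both the second degree of freedom and the nonlinearity of $c$. Only noisy gradients are counted, computations with the constraints being free. By Lemma~\ref{l:normal}, we may then assume that $x_0$ is feasible. Constants may now depend on $\sigma$ and on those in the assumptions.

We use a set $\calF_0\subseteq\calF$ containing $x_0$, a metric $D$ on $\calF_0$ and a radius $R$ with two properties.
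\begin{enumerate}
\item[(a)] $D(x,y)\ge\|x-y\|$. Moreover, if $x\in\calF_0$, $y\in\calF$ and $\|x-y\|$ is below a fixed constant, then $y\in\calF_0$ and $D(x,y)\le2\|x-y\|$.
\item[(b)] A $2^{-i}r$-separated subset of a ball of radius $r\le R$ has $\calO(4^i)$ points.
\end{enumerate}

\begin{lemma}\label{l:radius}
Suppose that AS.1, AS.2 and AS.6 hold. If $d=2$, (a) and (b) can be met with $R=\sigma_0/(2L_J)$. If $d=1$, or if $d=2$ and $c$ is affine, they can be met for every $R$.
\end{lemma}
\begin{proof}
For $d=2$, take $\calF_0=\calF$ and the Euclidean metric. The affine case is clear. In general, feasible points $y,y'$ within distance $R$ of $x\in\calF$ satisfy $\|J(x)(y-y')\|\le L_JR\|y-y'\|$. Projection onto the two-dimensional nullspace of $J(x)$ thus shrinks their distance by a factor at most two. This gives (b).

For $d=1$, let $\calF_0$ be the connected component of $x_0$. It is a point, an arc or a closed curve, so arc length satisfies (b). By Lemma~\ref{l:normal}, the midpoint of two feasible points at a small distance $\tau$ is within $L_J\tau^2/(4\xi)$ of a feasible point. Repeating this on both halves yields, in the limit, a feasible path of length $\tau(1+\calO(\tau))$. This gives (a).
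\end{proof}

Differences of objective values over a whole ball can be recovered by a chaining argument.

\begin{lemma}\label{l:map}
Suppose that AS.3, AS.5, (a) and (b) hold. Let $x\in\calF_0$, $r\le R$ and $\mu,\beta\in(0,1/2)$. Then $\calO(\mu^{-2}\log^3(1/\mu)\log(1/(\mu\beta)))$ noisy gradients suffice to estimate $f(y)-f(x)$ within $\mu r$, simultaneously for all $y$ with $D(x,y)\le r$, with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Let $I=\lceil\log_2(2\kappa_g/\mu)\rceil$ and $V_0=\{x\}$. For $1\le i\le I$, let $V_i$ be a maximal $2^{-i}r$-separated subset of the ball. Link each $y\in V_i$ to some $y'\in V_{i-1}$ with $D(y,y')\le2^{1-i}r$. If $t$ is uniform on $[0,1]$, then $G(y'+t(y-y'))^T(y-y')$ has mean $f(y)-f(y')$ and variance at most $4^{1-i}r^2(\sigma^2+\kappa_g^2)$.

There are $\calO(\mu^{-2})$ links. A median of means of $\calO\big((1+I^24^{-i}\mu^{-2})\log(1/(\mu\beta))\big)$ samples per link makes all their errors at most $\mu r/(2I)$ with probability $1-\beta$. As $|V_i|=\calO(4^i)$, the total is as stated. Summing along the links estimates $f-f(x)$ on $V_I$ within $\mu r/2$. Every point of the ball is within $\mu r/(2\kappa_g)$ of $V_I$.
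\end{proof}

\begin{theorem}\label{t:small}
Suppose that AS.1--AS.3, AS.5 and AS.6 hold. If $d=2$, an $\eps$-critical point can be found with probability at least $2/3$ using $\widetilde\calO(\eps^{-3})$ noisy gradients. If $d=1$, or if $d=2$ and $c$ is affine, $\widetilde\calO(\eps^{-2})$ suffice.
\end{theorem}
\begin{proof}
Take $R=\sigma_0/(2L_J)$ in the first case and $R=1/\eps$ in the others. Let $\bar\mu$ be a small constant multiple of $\eps$, and set $k_*=\lceil\log_2(R/\bar\mu)\rceil$ and $\mu=\bar\mu/k_*$. We apply Lemma~\ref{l:map} $\calO(k_*+1/(\mu R))$ times, at a cost of $\widetilde\calO(\eps^{-2})$ each, which gives the stated totals. We choose $\beta$ so that all applications succeed with probability at least $2/3$, and work on this event.

\emph{Descent.} Estimate $f-f(x)$ within $\mu R/16$ on the ball of radius $R$ around the current point $x$. If some estimate is at most $-\mu R/8$, move to that point and repeat. Each move reduces $f$ by at least $\mu R/16$. After $\calO(1+1/(\mu R))$ rounds, we thus reach a point $y_1$ whose ball $W$ satisfies $f(y_1)\le\inf_Wf+\mu R/4$.

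\emph{Localization.} We accumulate penalties, as in \cite{BP,AZ}. Let $r_k=2^{-k-1}R$ and $f_k=f+\mu\sum_{i=1}^kD(\cdot,y_i)$. Suppose that $y_k\in W$ satisfies
\begin{equation}\label{induct}
f_{k-1}(y_k)\le\inf_Wf_{k-1}+\mu r_k,
\end{equation}
as is the case for $k=1$. Then $f_k(y)>f_k(y_k)$ for all $y\in W$ with $D(y,y_k)>r_k$. Estimate $f-f(y_k)$ within $\mu r_k/8$ on the ball of radius $r_k$ around $y_k$. Let $y_{k+1}$ minimize the resulting estimate of $f_k$, within $\mu r_k/4$, over the intersection of this ball with $W$. Then \eqref{induct} holds for $k+1$.

The point $x=y_{k_*}$ is within distance $R/2$ of $y_1$, and \eqref{induct} gives
\begin{equation}\label{ekeland}
f(y)\ge f(x)-\bar\mu D(x,y)-\bar\mu^2\quad\mbox{whenever}\quad D(x,y)\le R/2.
\end{equation}

\emph{Criticality.} Let $P=P(x,g(x))$ and $t\in(0,1]$. Then $x+tP\in\calB$ and $\|c(x+tP)\|\le L_Jt^2\|P\|^2/2$, where $\|P\|\le\kappa_g$. If $t$ is a small enough constant, Lemma~\ref{l:normal}, (a) and \eqref{proj} give $y\in\calF_0$ with
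\[
D(x,y)\le4t\|P\|\le R/2\quad\mbox{and}\quad f(y)\le f(x)-\tfrac12t\|P\|^2.
\]
Comparing with \eqref{ekeland} shows that $\pi_T(x)=\|P\|=\calO(\bar\mu)$. Since $c(x)=0$, the point $x$ is $\eps$-critical if $\bar\mu/\eps$ is small enough.
\end{proof}

Let $e(d)$ be the infimum of the exponents $e$ with the following property. For every choice of the constants in AS.1--AS.6, with AS.4 holding for all $p$, some algorithm finds an $\eps$-critical point with probability at least $2/3$ using $\calO(\eps^{-e})$ noisy gradients, uniformly over all problems with $n-m=d$.

\begin{corollary}
We have $e(1)=2$, and $e(d)=3$ for every $d\ge2$.
\end{corollary}
\begin{proof}
For $d\ge2$, combine Theorem~\ref{t:lower} with Theorem~\ref{t:upper} for arbitrarily large $p$. Theorem~\ref{t:small} gives $e(1)\le2$. Conversely, the functions $\sqrt{1+(x\pm2\eps)^2}$ have no common $\eps$-critical point for small $\eps$, and their derivatives differ by at most $4\eps$. Under additive Gaussian noise, each evaluation contributes a divergence of at most $8\eps^2/\sigma^2$. By Pinsker's inequality, $\Omega(\sigma^2\eps^{-2})$ evaluations are needed to tell them apart.
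\end{proof}

\section{Conclusions and perspectives}\label{s:concl}

We have determined the optimal complexity exponent of smooth constrained optimization with noisy objective gradients, for every number of degrees of freedom. It equals three as soon as there are two of them, and an OFFO method comes arbitrarily close to it without reusing samples. The insensitivity to relative noise observed in \cite{BGMT} therefore cannot hold in the worst case, for any algorithm. Noisy objective values do not change the exponent. Smoothness does lower it from four to three, although it does not lower the exponent two of constrained problems with exact gradients \cite{barrier}.

Some questions remain. Unlike ADIC, GTIC needs bounds on the problem's constants and may sample gradients outside $\calB$; an adaptive version without these drawbacks would be useful, and we have not tested the method numerically. The method of Section~\ref{s:small} only serves to count gradients. Our lower bounds use a number of variables that grows as $\eps$ decreases, so they do not settle the case where $n$ is fixed as well as $d$. Finally, for finite $p$ and fixed $d\ge3$, our bounds only place the exponent between $3$ and $3+1/p$.

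\end{document}
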